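# Task-Dependent Scores without Task-Dependent Training in Linear Inverse Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A score-based diffusion prior can be conditioned on data online, with one unconditional score serving all forward operators, or offline, by training a task-dependent score for each operator. We prove that online computation reproduces the accuracy of offline training at a dimension-free cost. Our method, the extrapolated resampling chain (ERC), repeatedly samples the posterior of heavily degraded data and combines the samples with alternating binomial weights. For every bounded linear operator and every prior with Lipschitz denoisers, ERC computes the task-dependent score and posterior expectations as accurately, up to any prescribed error, as the best polynomial of bounded degree and the best neural network of bounded depth and spectral norm. The network may have any width and may be trained without limit for the given operator. The number of denoiser, forward and adjoint evaluations is independent of the discretization and of the number of measurements. The result extends to a class of nonlinear problems with non-Gaussian noise. The constants are large, so our contribution is theoretical.

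## 1 Introduction

In a Bayesian inverse problem, a prior $\mu$ and a noisy measurement $y$ determine a posterior $\mu^y$ (Stuart, 2010). Score-based diffusion models provide priors learned from data. What they deliver is a denoiser for the prior, and there are two ways to pass from this denoiser to the posterior.

*Online* methods keep the denoiser fixed and call the forward operator during inference. One model then serves all tasks, but the known guarantees are asymptotic or need restrictive assumptions. *Offline* methods train a network for the operator at hand. Schneider et al. (2025) showed that in linear problems it suffices to learn one task-dependent denoiser, from which the conditional score follows by affine transformations. Their method, UCoS, performs well with small networks, but it must be retrained whenever the operator changes.

A network trained for a fixed operator can store in its weights whatever an unlimited number of simulations reveals about the operator and the prior. Does it thereby reach an accuracy that is out of reach online? Hardness results for posterior sampling do not decide this, because they compare with the exact posterior, which the network may also miss. One could carry out the training online, but the number of simulations would then grow with the dimension.

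We show that the answer is no for networks of bounded depth and spectral norm. A single online algorithm matches all of them, for every bounded operator, with a number of evaluations that does not depend on the dimension.

### 1.1 Related work

Conditional scores in function space were studied by Baldassari et al. (2023). The identity behind UCoS is also the basis of Mammadov et al. (2026), and Zilberstein et al. (2026) reduce retraining by learning over a family of noise covariances. Duong (2026) surveys the division between offline and online cost.

Among online methods, particle schemes are exact in the limit of many particles (Wu et al., 2023; Cardoso et al., 2024). Efficient guarantees are known for log-concave priors (Xun et al., 2025) and under conditions on the signal-to-noise ratio and condition number (Bruna & Han, 2024). In general, posterior sampling is intractable if one-way functions exist (Gupta et al., 2024). Our guarantee is relative to the best trained estimator and holds at every fixed signal-to-noise ratio.

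Comparisons between classes of estimators are known for random matrix models. There, approximate message passing (AMP) is optimal among first-order methods (Celentano et al., 2020) and, in rank-one estimation, among low-degree polynomials (Montanari & Wein, 2022; Fu et al., 2026). Karan et al. (2024) prove that unrolled networks learn AMP for Gaussian matrices, and observe that training improves on AMP for other matrices. We need no randomness in the operator.

Our construction combines several existing ideas. The alternating weights are those of the iterated bootstrap (Hall & Martin, 1988; Koltchinskii, 2021), and adding noise in order to extrapolate it away goes back to Cook & Stefanski (1994). The bias estimate is the classical bound for the Landweber iteration under a source condition (Engl et al., 1996). Our sampler for degraded data is a version of the low signal-to-noise method of Bruna & Han (2024), which uses the decomposition of Bauerschmidt & Bodineau (2019). The new point is that trained estimators approximately satisfy the source condition with dimension-free constants, so that this easy regime suffices at all noise levels.

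### 1.2 Main contribution

- Theorem 3.2 reduces bounded-degree estimation to posterior sampling at an arbitrarily low signal-to-noise ratio. It holds for every prior and every forward map.
- Theorems 4.1 and 4.3 show that in linear problems a dimension-free number of evaluations matches every polynomial of bounded degree and every network of bounded depth and spectral norm. Corollary 4.4 applies this to the UCoS score.
- Corollary 4.5 shows that, when the denoisers are themselves networks, trained networks, polynomials and ERC have the same limiting error for every bounded sequence of operators.
- Theorem 5.1 treats a class of nonlinear problems with non-Gaussian noise.

## 2 Background

### 2.1 Diffusion models and denoisers

Fix a discretization $\mathbb R^n$, in coordinates in which the diffusion noise is white. We write $|\cdot|$ for the Euclidean norm and measure errors by
$$\|v\|^2=\langle v,\mathcal Cv\rangle,\qquad \mathcal C\succ0,\quad \operatorname{tr}\mathcal C=1 .$$
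If $\mathcal C$ is the covariance of a function-space diffusion, this is the norm of the function space. The choice $\mathcal C=I/n$ gives the mean squared error per pixel. For matrices, $\|\cdot\|$ is the induced operator norm. For random vectors, $\|V\|_2=(\mathbb E\|V\|^2)^{1/2}$. The letter $g$ denotes a fresh standard Gaussian vector.

Let $X\sim\mu$, let $B$ be an independent Brownian motion and set $Z_s=sX+B_s$. With $s=(e^t-1)^{-1}$, this is a rescaling of the Ornstein–Uhlenbeck noising process. Given the path of $Z$ up to time $s$, the law of $X$ is $\mu_{Z_s,s}$, where
$$\mu_{\xi,s}(dx)\propto e^{\langle \xi,x\rangle-s|x|^2/2}\mu(dx).$$
Its mean $\eta_s(\xi)$ is the *unconditional denoiser*, an affine transformation of the unconditional score. The process $\eta_s(Z_s)$ is a martingale, and the innovation $Z_s-\int_0^s\eta_u(Z_u)\,du$ is a Brownian motion.

### 2.2 Inverse problems and the task-dependent score

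After whitening the measurement noise, the problem reads
$$Y=AX+g\in\mathbb R^m,\qquad Q=A^\top A .$$
We write $\mu^y(\phi)=\mathbb E[\phi(X)\mid Y=y]$. The function learned by UCoS is the map $r$ defined by
$$r(\xi_s,s)=\mathbb E[X\mid Y,Z_s],\qquad \xi_s=A^\top Y+Z_s .$$
Its score-matching loss is a constant multiple of $\int\|r_\theta(\xi_s,s)-r(\xi_s,s)\|_2^2\,ds$, taken over a bounded interval.

**Assumption 2.1.** We have $\|X\|_2\le1$ and $\|Q\|\le\Lambda$. For each $s>0$ we can evaluate a map $\hat\eta_s$ that is $L$-Lipschitz in $\|\cdot\|$ and satisfies $\|\hat\eta_s(Z_s)-\eta_s(Z_s)\|_2\le\delta$. Here $L,\Lambda\ge1$.

No lower bound on the singular values of $A$ is imposed. The information that $Y$ carries about $X$ may be proportional to $n$.

### 2.3 Trained estimators

Let $\mathcal P_D$ be the space of vector-valued polynomials $f(y)$ of degree at most $D$ with $\|f(Y)\|_2<\infty$.

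**Definition 2.2.** A *$K$-network* is a composition of at most $K$ layers $v\mapsto\sigma(Wv+b)$. Each $W$ has spectral norm at most $K$, the biases are arbitrary, and $\sigma$ applies a scalar function $\sigma_i$ to coordinate $i$. In each layer, one of the following holds:

- $|\sigma_i'|,|\sigma_i''|,|\sigma_i'''|\le K$, and the width is arbitrary;
- the $\sigma_i$ are $K$-Lipschitz, and the width is at most $Kn$.

The class $\mathcal N_K$ consists of all averages $\mathbb E_\theta F_\theta$ of $K$-networks that exist in $L^2$.

Coefficients, weights and activations may depend on $A$ and $\mu$ in any way. The definition covers convolutional networks, residual networks and Fourier neural operators whose layers obey these bounds. It also covers iterative methods with a bounded number of steps made of such layers, since their random seeds act as biases.

For statements about networks we add the following assumption.

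**Assumption 2.3.** We have $\mathcal C=I/n$, and the exact denoisers $\eta_s$ are $L$-Lipschitz. Vector-valued outputs of any length are measured by $|\cdot|/\sqrt n$.

A Lipschitz condition of this type also underlies the convergence theorem of Schneider et al. (2025). Since $\nabla\eta_s(\xi)$ is the covariance of $\mu_{\xi,s}$, it holds for strongly log-concave priors and for priors with independent bounded pixels, patches or wavelet coefficients. It does not prevent the posterior from being highly multimodal.

## 3 ERC: theory and implementation

### 3.1 The resampling chain

In this subsection and the next, $\mu$ is any prior and $Y=G(X)+g$ for any measurable $G$ with values in $\mathbb R^m$. We degrade the data to
$$\widetilde Y=Y+\zeta ,$$
where $\zeta$ is independent of $(X,Y)$ and has i.i.d. coordinates with all moments finite. Starting from $Y_0=y$, repeat for $j=1,2,\dots$
$$\widetilde Y_j=Y_{j-1}+\zeta_j,\qquad (X_j,Y_j)\sim\operatorname{Law}\big(X,Y\mid\widetilde Y=\widetilde Y_j\big).\tag{1}$$

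For intuition, take $X\sim N(0,1)$, $Y=aX+g$ and $\zeta\sim N(0,\kappa-1)$. Then
$$\mathbb E[X_j\mid Y_0=y]=\rho^j\,\mathbb E[X\mid Y=y],\qquad \rho=\frac{1+a^2}{\kappa+a^2}.$$
The chain forgets the data, and the posterior mean is the missing term $j=0$ of this sequence. We recover it by extrapolation, with the weights
$$w_j=(-1)^{j+1}\binom kj,\qquad j=1,\dots,k .$$
They satisfy $\sum_jw_j=1$ and $\sum_j|w_j|\le2^k$.

### 3.2 Theoretical foundations

In general this extrapolation is ill-posed. The next lemma shows that polynomials satisfy a source condition for it.

**Lemma 3.1.** *For every $f\in\mathcal P_D$ there is a polynomial $c$ such that*
$$\mathbb E[c(\widetilde Y)\mid Y]=f(Y),\qquad \|c(\widetilde Y)\|_2\le \Gamma_D\|f(Y)\|_2 .$$
*The constant $\Gamma_D$ depends only on $D$ and the law of one coordinate of $\zeta$. If $\zeta\sim N(0,(\kappa-1)I)$, one can take $\Gamma_D=\kappa^{D/2}$.*

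**Theorem 3.2.** *Let $\phi$ take values in a finite-dimensional Hilbert space, with $\|\phi(X)\|_2<\infty$. Start the chain (1) at $Y_0=Y$. Then, for all $k$ and $D$,*
$$\Big\|\sum_{j=1}^kw_j\,\mathbb E[\phi(X_j)\mid Y]-\mu^Y(\phi)\Big\|_2\le\inf_{f\in\mathcal P_D}\|f(Y)-\mu^Y(\phi)\|_2+\frac{\Gamma_D}{\sqrt{2k}}\,\|\phi(X)\|_2 .$$

The infimum is over a space whose dimension grows like $m^D$, but the number of steps needed to match it does not depend on $m$. The optimal polynomial is never computed.

### 3.3 Matrix-free implementation

We return to the linear problem and take $\zeta\sim N(0,(\kappa-1)I)$. The parameters of the method are integers $k$, $N$ and $S\ge\Lambda$, and a step size $h\le1/2$ with $1/h\in\mathbb N$. Set
$$\tau=\frac1{4L},\quad\kappa=8L\Lambda,\quad\beta=1-\frac1\kappa,\quad M=\tau I-\frac Q\kappa,\quad M'=\Big(\kappa-\frac1\kappa\Big)I-\frac{\beta^2}{S}Q .$$
Both $M$ and $M'$ have the form $a(I-Q')$ with $\|Q'\|\le1/2$. Truncating the binomial series therefore gives polynomials $R,R'$ in $Q$, of degree $O(\log(1/h))$, with
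$$\|R-(2M)^{1/2}\|\le h,\qquad\|R'-M'^{1/2}\|\le h .$$

One run starts from $\hat b_1=A^\top(y+\sqrt{\kappa-1}\,g)/\kappa$ and performs the following steps for $j=1,\dots,k$.

1. Starting from $z=0$, repeat $h^{-2}$ times
$$z\leftarrow z+h\big(\hat b_j+M\hat\eta_\tau(z)-z\big)+\sqrt h\,Rg .$$
Call the result $z_0$.
2. For $i=0,\dots,S/h-1$, set $z_{i+1}=z_i+h\,\hat\eta_{\tau+ih}(z_i)+\sqrt h\,g$. Put $\hat X_j=(z_{S/h}-z_0)/S$.
3. Set $\hat b_{j+1}=\big(\hat b_j+\beta Q\hat X_j+R'A^\top g\big)/\kappa$.

Step 1 completes the degraded data to an isotropic observation of $X$. Step 2 is the unconditional diffusion sampler. Step 3 simulates new degraded data.

ERC performs $N$ independent runs and returns the signed measure
$$\hat\nu^y=\frac1N\sum_{l=1}^N\sum_{j=1}^kw_j\,\delta_{\hat X_j^{(l)}} .$$
It uses the data only through $A^\top y$.

## 4 Convergence analysis

An *evaluation* is one application of $A$, $A^\top$ or some $\hat\eta_s$. Expectations are over the data and the randomness of the algorithm.

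**Theorem 4.1.** *Let Assumption 2.1 hold, and let $D\in\mathbb N$ and $\varepsilon\in(0,1)$. There are parameters $(k,N,S,h)$ and a number $J$, depending only on $L,\Lambda,D,\varepsilon$, such that ERC uses at most $J$ evaluations and*
$$\|\hat\nu^Y(\phi)-\mu^Y(\phi)\|_2\le\inf_{f\in\mathcal P_D}\|f(Y)-\mu^Y(\phi)\|_2+\varepsilon+J\delta$$
*for every $1$-Lipschitz map $\phi$ from $(\mathbb R^n,\|\cdot\|)$ to a finite-dimensional Hilbert space. If only affine $\phi$ are required, as for the posterior mean, then*
$$J\le\exp\big(C(8L\Lambda)^D/\varepsilon^2\big),\qquad C=C(L,\Lambda).$$

In particular, $J$ does not depend on $n$, $m$ or $\mathcal C$. The passage to networks rests on the following approximation result.

**Proposition 4.2.** *Let $Y\in\mathbb R^d$, with $d\le Kn$, satisfy the Poincaré inequality $\operatorname{Var}\psi(Y)\le K\,\mathbb E|\nabla\psi(Y)|^2$. For every $\varepsilon>0$ there is $D=D(K,\varepsilon)$ such that each $F\in\mathcal N_K$ admits $f\in\mathcal P_D$ with $\mathbb E|F(Y)-f(Y)|^2\le\varepsilon^2n$.*

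We can now state the main result.

**Theorem 4.3.** *Let Assumptions 2.1 and 2.3 hold, and let $K\in\mathbb N$ and $\varepsilon\in(0,1)$. There are parameters and a number $J$, depending only on $L,\Lambda,K,\varepsilon$, such that ERC uses at most $J$ evaluations and*
$$\|\hat\nu^Y(\phi)-\mu^Y(\phi)\|_2\le\inf_{F\in\mathcal N_K}\|F(Y)-\mu^Y(\phi)\|_2+\varepsilon+J\delta$$
*for every $p$ and every $1$-Lipschitz $\phi:\mathbb R^n\to\mathbb R^p$.*

The comparison includes trained samplers. Suppose that a sampler is a $K$-network in $y$ for each value of its seed, and that the statistic $\phi$ is also a $K$-network. The average of $\phi$ over infinitely many samples then belongs to $\mathcal N_{2K}$. So one signed measure reproduces all such statistics with the accuracy of the best such sampler, up to $\varepsilon+J\delta$.

To obtain the task-dependent score, run ERC for the stacked operator $(A;\sqrt s\,I)$ and the data $(Y,Z_s/\sqrt s)$. The algorithm sees these data only through $\xi_s$. We denote the mean of its output by $\hat r(\xi_s,s)$.

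**Corollary 4.4.** *Let Assumptions 2.1 and 2.3 hold and fix $\bar s>0$. With at most $J=J(L,\Lambda,K,\bar s,\varepsilon)$ evaluations per call, for every $s\in[0,\bar s]$,*
$$\|\hat r(\xi_s,s)-r(\xi_s,s)\|_2\le e_K(s)+\varepsilon+J\delta,\qquad e_K(s)=\inf_{F\in\mathcal N_K}\|F(Y,Z_s)-r(\xi_s,s)\|_2 .$$
*Moreover, let $\hat\mu^y$ be the law of $\hat Z_{\bar s}/\bar s$, where $\bar s/\Delta\in\mathbb N$, $\hat Z_0=0$ and*
$$\hat Z_{s+\Delta}=\hat Z_s+\Delta\,\hat r(A^\top y+\hat Z_s,s)+\sqrt\Delta\,g .$$
*Then*
$$\frac1n\,\mathbb E\,\mathrm{KL}\big(\mu^Y*N(0,I/\bar s)\,\big\|\,\hat\mu^Y\big)\le\Delta+\Delta\sum_{0\le i<\bar s/\Delta}\big(e_K(i\Delta)+\varepsilon+J\delta\big)^2 .$$

The infimum covers conditional networks, which receive $(Y,Z_s)$. After enlarging $K$ it also covers UCoS networks, which receive $\xi_s$. Thus $\hat r$ attains the training loss of both, up to the stated error, without being trained.

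When the denoisers are networks, Theorem 4.3 has a converse.

**Corollary 4.5.** *Consider a sequence of problems, indexed by $n$, that satisfy Assumptions 2.1 and 2.3 with the same $L$ and $\Lambda$. Suppose that for every $\delta>0$ the maps $\hat\eta_s$ can be chosen to be $K(\delta)$-networks. For an estimator $F$, put $\mathcal E_n(F)=\|F(Y)-\mathbb E[X\mid Y]\|_2$. Then*
$$\lim_{K\to\infty}\limsup_{n\to\infty}\inf_{F\in\mathcal N_K}\mathcal E_n(F)=\lim_{D\to\infty}\limsup_{n\to\infty}\inf_{f\in\mathcal P_D}\mathcal E_n(f)=\inf_{k,N,S,h,\delta}\limsup_{n\to\infty}\mathcal E_n(\mathrm{ERC}).$$

For instance, the conditions on the prior hold for independent pixels in $[-1,1]$. In that case $\eta_s$ acts coordinatewise, and its derivatives are cumulants of bounded variables. For such priors, ERC has for arbitrary operators the kind of optimality that AMP has for random ones.

**Example 4.6.** In deblurring and inpainting, the benchmark $e_K$ can itself be made small. Take independent pixels in $[-1,1]$ on a square grid. Suppose that each measurement depends on a window of bounded diameter, and that each pixel enters a bounded number of measurements.

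Cut the grid into squares of side $\ell$, and let $Y'$ omit the $O(n/\ell)$ measurements that meet two squares. The I-MMSE identity $\frac{d}{ds}I(X;Z_s\mid Y)=\frac12\mathbb E|X-\mathbb E[X\mid Y,Z_s]|^2$ (Guo et al., 2005), applied to $Y$ and $Y'$, gives
$$\int_0^{\bar s}\|r(\xi_s,s)-\mathbb E[X\mid Y',Z_s]\|_2^2\,ds=\frac2n\big[I(X;Z_{\bar s}\mid Y')-I(X;Z_{\bar s}\mid Y)\big]\le\frac2nI(X;Y\mid Y').$$
Each omitted measurement contributes at most $\frac12\log(1+\Lambda)$ to the last mutual information, so the right side is $O(1/\ell)$.

The map $\mathbb E[X\mid Y',Z_s]$ acts square by square, through bounded and uniformly Lipschitz functions of boundedly many sub-Gaussian variables. By compactness and universal approximation on cubes, followed by clipping, it is within $\varepsilon$ of a $K$-network with $K$ independent of $n$. With the exact denoiser, ERC therefore attains an arbitrarily small UCoS loss with a number of evaluations independent of the image size.

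## 5 Nonlinear and non-Gaussian problems

UCoS relies on a linear operator and Gaussian noise, whereas the extrapolation does not. Let the data be produced by a simulator
$$Y=G(\omega)\in\mathbb R^m,\qquad\omega\sim N(0,I_n),$$
where $\omega$ contains both the latent variables of the prior and those of the noise. Assume that $G\in C^2$ and that, in spectral norm,
$$\|\nabla G\|\le\Lambda,\qquad\Big\|\sum_i\theta_i\nabla^2G_i\Big\|\le\Lambda\max_i|\theta_i|\quad\text{for all }\theta\in\mathbb R^m,\tag{2}$$
with $\Lambda\ge1$. An example is $\omega=(x,g)$ and $G_i=\psi_i((Ax)_i,g_i)$, where $A$ is bounded and the $\psi_i$ have uniformly bounded first and second derivatives. Errors are measured by $|\cdot|/\sqrt n$.

**Theorem 5.1.** *Assume (2) and $m\le Kn$. For every $\varepsilon>0$ there is an algorithm that uses at most $J(\Lambda,K,\varepsilon)$ evaluations of $G$ and of products $\nabla G(\omega)^\top v$, and returns a finitely supported signed measure $\hat\nu^y$ such that*
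$$\|\hat\nu^Y(\phi)-\phi(\omega)\|_2\le\inf_{F\in\mathcal N_K}\|F(Y)-\phi(\omega)\|_2+\varepsilon$$
*for every $1$-Lipschitz $\phi:\mathbb R^n\to\mathbb R^p$.*

## 6 Conclusion, limitations and future work

For networks of bounded depth and spectral norm, task-dependent training saves at most a dimension-free number of online evaluations in computing scores and posterior expectations. It gives no accuracy that the unconditional denoiser and the forward operator cannot supply.

The saving can still be enormous. Our bound on $J$ is doubly exponential in the degree for the posterior mean, and larger for general statistics. It grows with the signal-to-noise ratio, and it multiplies the denoiser error. We therefore do not propose ERC as a practical replacement for UCoS. Whether a singly exponential bound holds is open.

All guarantees are averages over the data. For the sampler in Corollary 4.4 we control only the relative entropy per coordinate. We do not obtain a Wasserstein bound, because our bound on the Lipschitz constant of $\hat r$ deteriorates as $\varepsilon\to0$. Attention layers are not covered by Definition 2.2, and condition (2) excludes general deep generators.

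## A Proofs for Section 3

*Proof of Lemma 3.1.* On polynomials of degree at most $D$, the map $c\mapsto\mathbb E\,c(\cdot+\zeta)$ is the identity plus an operator that lowers the degree. It is therefore invertible, and it commutes with translations. Let $c$ be the preimage of $f$.

Let $H_j$ be the orthonormal Hermite polynomials and $\widetilde H_j$ their preimages in one variable. Fix $x$ and expand
$$f(G(x)+v)=\sum_{|\alpha|\le D}f_\alpha\prod_iH_{\alpha_i}(v_i),\qquad\text{so that}\qquad c(G(x)+v)=\sum_{|\alpha|\le D}f_\alpha\prod_i\widetilde H_{\alpha_i}(v_i).$$
Then $\mathbb E[\|f(Y)\|^2\mid X=x]=\sum_\alpha\|f_\alpha\|^2$.

We have $\widetilde H_0=1$ and $\mathbb E\widetilde H_j(g_1+\zeta_1)=\mathbb EH_j(g_1)=0$ for $j\ge1$. Hence, at $v=g+\zeta$, terms whose multi-indices have different supports are orthogonal. At most $2^D$ multi-indices share a support, and each has at most $D$ nonzero entries. Thus
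$$\mathbb E[\|c(\widetilde Y)\|^2\mid X=x]\le2^D\Big(\max_{0\le j\le D}\mathbb E\widetilde H_j(g_1+\zeta_1)^2\Big)^D\sum_\alpha\|f_\alpha\|^2 .$$
In the Gaussian case $\widetilde H_j(v)=\kappa^{j/2}H_j(v/\sqrt\kappa)$. All terms are then orthogonal, and the left side equals $\sum_\alpha\kappa^{|\alpha|}\|f_\alpha\|^2$. Integrating over $x$ proves both claims. ∎

*Proof of Theorem 3.2.* Define $P:L^2(Y)\to L^2(\widetilde Y)$ by $Pf=\mathbb E[f(Y)\mid\widetilde Y]$. Its adjoint is $P^*c=\mathbb E[c(\widetilde Y)\mid Y]$. The transition operator of $(Y_j)$ is $T=P^*P$, so $0\preceq T\preceq I$.

Put $u(y)=\mu^y(\phi)$. Since $X$ and $\widetilde Y$ are independent given $Y$, the law of $X_j$ given $Y_j$ and all earlier variables is $\mu^{Y_j}$. Hence $\mathbb E[\phi(X_j)\mid Y]=T^ju$ and
$$u-\sum_{j=1}^kw_jT^ju=(I-T)^ku .$$

Let $f$ be the orthogonal projection of $u$ onto $\mathcal P_D$, so that $\|f\|_2\le\|\phi(X)\|_2$. By Lemma 3.1, $f=P^*c$ with $\|c\|_2\le\Gamma_D\|f\|_2$. Therefore
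$$\|(I-T)^ku\|_2\le\|u-f\|_2+\|(I-T)^kP^*\|\,\Gamma_D\|\phi(X)\|_2 .$$
Finally, by the spectral theorem,
$$\|(I-T)^kP^*\|^2=\|(I-T)^kT(I-T)^k\|\le\max_{0\le z\le1}z(1-z)^{2k}\le\frac1{2k}.\qquad∎$$

## B Proofs for Section 4

### B.1 Proof of Theorem 4.1

We first record a standard contraction estimate.

**Lemma B.1.** *Let $d\Xi_t=(a_t-\Xi_t)\,dt+\Sigma\,dB_t$, where $\|\Xi_t\|_2$, $\|a_t\|_2$ and $\|\Sigma B_1\|_2$ are at most $C_0$. Let $\hat a$ be a random $\frac12$-Lipschitz map with $\|\hat a(\Xi_t)-a_t\|_2\le e$ for all $t$, and let $\|(\hat\Sigma-\Sigma)B_1\|_2\le h$. Define $\hat\Xi_0=0$ and*
$$\hat\Xi_{i+1}=\hat\Xi_i+h\big(\hat a(\hat\Xi_i)-\hat\Xi_i\big)+\hat\Sigma\,(B_{(i+1)h}-B_{ih}).$$
*Then $\|\hat\Xi_{h^{-2}}-\Xi_{1/h}\|_2\le2e+C\sqrt h$, where $C$ depends only on $C_0$.*

*Proof.* Put $d_i=\|\hat\Xi_i-\Xi_{ih}\|_2$. For $t\in[ih,(i+1)h]$ we have $\|\Xi_t-\Xi_{ih}\|_2\le C\sqrt h$, and hence $\|\hat a(\hat\Xi_i)-a_t\|_2\le d_i/2+e+C\sqrt h$. Subtracting the two updates gives
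$$d_{i+1}\le(1-h/2)\,d_i+he+Ch^{3/2}.$$
Iterate, using $d_0\le C_0$ and $(1-h/2)^{h^{-2}}\le C\sqrt h$. ∎

In the rest of this subsection, $C$ depends only on $L$ and $\Lambda$. The eigenvalues of $Q$ lie in $[0,\Lambda]$. Also, a centered Gaussian vector $V$ with covariance $\Sigma$ satisfies $\|V\|_2^2=\operatorname{tr}(\mathcal C\Sigma)\le\lambda_{\max}(\Sigma)$.

**Completion of the degraded data.** Let $b=A^\top\widetilde Y/\kappa$ and $\Xi=b+MX+M^{1/2}g$. Given $X$, the vector $b$ has law $N(QX/\kappa,Q/\kappa)$. Hence $(X,\Xi)$ has the law of $(X,Z_\tau)$.

Given $\widetilde Y$, the density of $(X,\Xi)$ with respect to $\mu(dx)\,d\xi$ is proportional to
$$\exp\Big(\langle b,x\rangle-\frac{\langle x,Qx\rangle}{2\kappa}-\frac12|M^{-1/2}(\xi-b-Mx)|^2\Big)=\exp\Big(\langle\xi,x\rangle-\frac\tau2|x|^2-\frac12|M^{-1/2}(\xi-b)|^2\Big).$$
So the law of $X$ given $(\widetilde Y,\Xi)$ is $\mu_{\Xi,\tau}$. The law of $\Xi$ given $\widetilde Y$ has density proportional to $\exp(\Phi(\xi)-\frac12|M^{-1/2}(\xi-b)|^2)$, where
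$$\Phi(\xi)=\log\int e^{\langle\xi,x\rangle-\tau|x|^2/2}\mu(dx),\qquad\nabla\Phi=\eta_\tau .$$
This density is invariant for the Langevin equation
$$d\Xi_t=\big(b+M\eta_\tau(\Xi_t)-\Xi_t\big)\,dt+(2M)^{1/2}dB_t .\tag{3}$$
The function $\Phi$ is smooth, convex and at most $|\xi|^2/(2\tau)$. Hence $\eta_\tau$ has linear growth, and (3) is well posed.

**An exact version of one run.** Set $\widetilde Y_1=Y+\sqrt{\kappa-1}\,g$. Given $\widetilde Y_j$, put $b_j=A^\top\widetilde Y_j/\kappa$. Run (3) with $b=b_j$ from its invariant law for time $1/h$, and call the endpoint $\Xi$. Draw $X_j\sim\mu_{\Xi,\tau}$ and a fresh Brownian motion $W$, and set
$$Z^j_s=\Xi+(s-\tau)X_j+W_{s-\tau},\qquad \bar X_j=\frac{Z^j_{\tau+S}-Z^j_\tau}S=X_j+\frac{W_S}S,$$
$$\widetilde Y_{j+1}=\frac{\widetilde Y_j}\kappa+\beta A\bar X_j+\Big(\big(\kappa-\tfrac1\kappa\big)I-\frac{\beta^2}SAA^\top\Big)^{1/2}g_j .$$

By the completion step, $X_j$ is drawn from the posterior given $\widetilde Y_j$. Given $X_j$ and the earlier variables, $\widetilde Y_{j+1}$ has law
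$$N\big(\widetilde Y_j/\kappa+\beta AX_j,\ (\kappa-1/\kappa)I\big).$$
The same holds in (1), because there $Y_j$ has conditional law $N(\widetilde Y_j/\kappa+\beta AX_j,\beta I)$. So $(\widetilde Y_j,X_j)_j$ has the law prescribed by (1). Applying $A^\top/\kappa$ gives
$$b_{j+1}=\big(b_j+\beta Q\bar X_j+M'^{1/2}A^\top g_j\big)/\kappa .\tag{4}$$

The chain is stationary. Hence every $\Xi_t$ has the law of $Z_\tau$, and every $Z_s^j$ has the law of $Z_s$. The accuracy bound of Assumption 2.1 therefore applies at all these points.

**Coupling.** Given the variables constructed before $X_j$ and the path of $Z^j$ up to time $s$, the law of $X_j$ is $\mu_{Z_s^j,s}$. Thus
$$dZ_s^j=\eta_s(Z_s^j)\,ds+dB_s',$$
where the innovation $B'$ is a Brownian motion independent of those variables.

We run the algorithm with $\hat b_1=b_1$, using the increments of $B$ in Step 1, those of $B'$ in Step 2, and $g_j$ in Step 3. These Gaussian inputs are independent of each other and of $Y$, so the algorithm has the correct law. Put $e_j=\|\hat b_j-b_j\|_2$.

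**Error of Step 1.** We have $L\|M\|\le3/8$, so $\hat a=\hat b_j+M\hat\eta_\tau$ is $\frac12$-Lipschitz. The norms $\|b_j\|_2$, $\|\Xi_t\|_2$ and $\|\eta_\tau(\Xi_t)\|_2$ are at most $1$. Lemma B.1 gives
$$\|z_0-Z^j_\tau\|_2\le2(e_j+\delta)+C\sqrt h .$$

**Error of Step 2.** Let $\lfloor s\rfloor$ be the last grid point not exceeding $s$. The martingale $\eta_s(Z_s^j)$ has orthogonal increments and second moment at most $1$. Therefore
$$\int_\tau^{\tau+S}\|\eta_s(Z_s^j)-\eta_{\lfloor s\rfloor}(Z^j_{\lfloor s\rfloor})\|_2^2\,ds\le h .\tag{5}$$
The discrete Grönwall inequality yields
$$\|z_{S/h}-Z^j_{\tau+S}\|_2\le e^{LS}\big(\|z_0-Z^j_\tau\|_2+S\delta+\sqrt{Sh}\big).$$
Consequently $\|\hat X_j-\bar X_j\|_2\le Ce^{LS}(e_j+\delta+\sqrt h)$.

**Error of Step 3.** By (4), $e_{j+1}\le e_j+\|\hat X_j-\bar X_j\|_2+Ch$. Since $e_1=0$, induction gives
$$\sum_{j=1}^k|w_j|\,\|\hat X_j-\bar X_j\|_2\le e^{CkS}(\delta+\sqrt h).$$

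**Conclusion.** Since the weights sum to $1$, we may assume $\phi(0)=0$. Then $\|\phi(X)\|_2\le1$ and $\|\phi(\bar X_j)\|_2\le2$.

The $N$ exact runs are independent given $Y$. So the average of $\sum_jw_j\phi(\bar X_j)$ over the runs is within $2^{k+1}/\sqrt N$ of its conditional mean. Replacing $\bar X_j$ by $X_j$ in that mean costs at most $2^k/\sqrt S$, and costs nothing if $\phi$ is affine. Theorem 3.2 now gives
$$\|\hat\nu^Y(\phi)-\mu^Y(\phi)\|_2\le\inf_{f\in\mathcal P_D}\|f(Y)-\mu^Y(\phi)\|_2+\frac{\kappa^{D/2}}{\sqrt{2k}}+\frac{2^{k+1}}{\sqrt N}+\frac{2^k}{\sqrt S}+e^{CkS}(\sqrt h+\delta).$$

Take $k=\lceil8\kappa^D/\varepsilon^2\rceil$. Then choose $N$, $S$ and $h$, in this order, so that $2^{k+1}/\sqrt N$, $2^k/\sqrt S$ and $e^{CkS}\sqrt h$ are each at most $\varepsilon/4$. For affine $\phi$, take $S=\lceil\Lambda\rceil$ instead. The number of evaluations is at most $CNk(h^{-3}+S/h)$. Let $J$ be the larger of this number and $e^{CkS}$. In the affine case $J\le e^{C'k}$, with $C'=C'(L,\Lambda)$. ∎

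### B.2 Proof of Proposition 4.2

**Reductions.** The functions within a given $L^2$ distance of $\mathcal P_D$ form a closed convex set, so it suffices to treat a single network.

In a layer of width at most $Kn$, mollifying the activations within $\varepsilon'$ in the uniform norm changes the output of the network by at most $C(K)\varepsilon'\sqrt n$. After enlarging $K$, depending on $\varepsilon$, we may therefore assume that all activations have three bounded derivatives. Below, $C$ depends only on $K$.

**Two norms.** For a map $U$ with any number of components and $r\ge2$, put
$$|U|_r^r=\frac1n\sum_i\mathbb E|U_i(Y)|^r,\qquad[U]_r^r=\frac1n\,\mathbb E\|\nabla U(Y)\|_{S_r}^r ,$$
where $S_r$ is the Schatten norm. The Poincaré inequality implies that $Y$ has all moments, so both are finite for polynomials.

Let $\psi$ be a scalar function with median $0$. Then $v=\operatorname{sgn}(\psi)|\psi|^{r/2}$ has median $0$, so $\mathbb Ev^2\le2\operatorname{Var}v$. The Poincaré and Hölder inequalities give $\|\psi\|_{L^r}\le Cr\|\nabla\psi\|_{L^r}$. The same bound follows for $\psi-\mathbb E\psi$, with a larger $C$. Also $\sum_i|\nabla U_i|^r\le\|\nabla U\|_{S_r}^r$, by Jensen's inequality applied to the diagonal of $\nabla U\nabla U^\top$. Hence
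$$|U-\mathbb EU|_r\le Cr\,[U]_r .\tag{6}$$

Let $U$ be any intermediate output of the network. Its Jacobian has spectral norm at most $C$ and rank at most $d\le Kn$, so $[U]_r\le C$ for all $r\ge2$. Suppose that $U$ is centered. Summing the exponential series with (6) gives $\frac1n\sum_i\mathbb E[U_i^2e^{2a|U_i|}]\le C$ for some $a=a(K)>0$. Consequently
$$\frac1n\sum_i\mathbb E\big[|U_i|^re^{a|U_i|}\big]\le C_q\qquad(2\le r\le q),\tag{7}$$
where $C_q$ depends only on $K$ and $q$.

**Induction over the layers.** We claim the following for each intermediate output $U$. For all $q\ge2$ and $\epsilon>0$, there is a polynomial $\tilde U$, of degree bounded in terms of $K,q,\epsilon$, such that $[U-\tilde U]_r\le\epsilon$ for all $r\in[2,q]$.

This holds for the input and is preserved by affine maps of bounded spectral norm. It remains to pass from $U$ to $\sigma(U)$. By shifting the arguments of the $\sigma_i$, we may assume $\mathbb EU=0$.

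Write $\sigma_i'(v)=\sigma_i'(0)+v\chi_i(v)$, where $\chi_i(v)=\int_0^1\sigma_i''(tv)\,dt$ is bounded by $K$ and $K$-Lipschitz. By the Arzelà–Ascoli theorem, such functions form a totally bounded set for the norm
$$\sup_v|\chi(v)|\,e^{-a|v|/q}.$$
Every bounded continuous function is a limit of polynomials in this norm, by the solution of Bernstein's weighted approximation problem (Lubinsky, 2007).

So for $\epsilon_1>0$ there is a finite list of polynomials, depending only on $K,q,\epsilon_1$, that contains a polynomial $\psi_i$ within $\epsilon_1$ of each $\chi_i$. Let $\pi_i$ be a primitive of $\sigma_i'(0)+v\psi_i(v)$, and let $\ell\ge1$ bound the degrees of the $\pi_i'$. By (7),
$$|\sigma'(U)-\pi'(U)|_r\le C_q\epsilon_1\qquad(2\le r\le q).$$

By the induction hypothesis, choose a centered polynomial $\tilde U$ with $[U-\tilde U]_r\le\epsilon_2\le1$ for $r\in[2,2q\ell]$. Let $C'$ denote constants that depend only on $K,q,\epsilon_1$. By (6), $|U-\tilde U|_r\le C'\epsilon_2$ and $|\tilde U|_r\le C'$ in this range. For coordinatewise powers, Hölder's inequality gives
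$$|U^j-\tilde U^j|_r\le j\,|U-\tilde U|_{rj}\big(|U|_{rj}+|\tilde U|_{rj}\big)^{j-1}.$$
Hence, for $r\in[2,q]$,
$$|\pi'(U)-\pi'(\tilde U)|_r\le C'\epsilon_2,\qquad|\pi'(\tilde U)-\pi'(0)|_{2r}\le C' .$$

Now decompose
$$\begin{aligned}\nabla\big(\sigma(U)-\pi(\tilde U)\big)={}&\operatorname{diag}\big(\sigma'(U)-\pi'(\tilde U)\big)\nabla U+\operatorname{diag}\big(\pi'(0)\big)\nabla(U-\tilde U)\\&+\operatorname{diag}\big(\pi'(\tilde U)-\pi'(0)\big)\nabla(U-\tilde U).\end{aligned}$$
In the first term, $\nabla U$ has spectral norm at most $C$. In the second, $|\pi_i'(0)|\le K$. In the third, we apply Hölder's inequality for Schatten norms with exponents $(2r,2r)$, followed by Cauchy–Schwarz. This yields
$$[\sigma(U)-\pi(\tilde U)]_r\le CC_q\epsilon_1+C'\epsilon_2 .$$
Choosing first $\epsilon_1$ and then $\epsilon_2$ proves the claim.

Finally, apply the claim to the output $F$ with $q=2$, add a constant so that the means agree, and use (6). ∎

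### B.3 Proofs of Theorem 4.3 and its corollaries

*Proof of Theorem 4.3.* The component of $Y$ orthogonal to the range of $A$ is independent of $X$ and of the remaining component. It affects neither $\mu^Y$ nor ERC. Averaging $F$ over it gives an element of $\mathcal N_K$ with no larger error. We may therefore assume $m\le n$.

Next we verify the Poincaré inequality, by the argument used for the Brownian transport map (Mikulincer & Shenfeld, 2024). We have
$$Z_s=\int_0^s\eta_u(Z_u)\,du+B_s'$$
with a Brownian motion $B'$. The drift is $L$-Lipschitz, and $|\eta_u(0)|\le\mathbb E|X|+L\,\mathbb E|Z_u|$ is locally bounded. So $Z$ is a function of $B'$.

By Grönwall's inequality, shifting $B'$ by $\int_0^\cdot v_u\,du$ moves $Z_\Lambda$ by at most $e^{L\Lambda}\sqrt\Lambda\,(\int_0^\Lambda|v_u|^2du)^{1/2}$. The Gaussian Poincaré inequality on Wiener space then shows that $Z_\Lambda$ has Poincaré constant at most $\Lambda e^{2L\Lambda}$. Since
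$$Y\overset{d}=AZ_\Lambda/\Lambda+(I-AA^\top/\Lambda)^{1/2}g,$$
the Poincaré constant of $Y$ is at most $e^{2L\Lambda}+1$.

By Proposition 4.2, every $F\in\mathcal N_K$ is within $\varepsilon/2$ of $\mathcal P_D$ for some $D=D(L,\Lambda,K,\varepsilon)$. Apply Theorem 4.1 with this $D$ and $\varepsilon/2$. ∎

*Proof of Corollary 4.4.* The first claim is Theorem 4.3 for the stacked operator and $\phi(x)=x$. Here $\Lambda$ is replaced by $\Lambda+\bar s$, and $K$ is enlarged to absorb the rescaling of $Z_s$.

For the second claim, condition on $Y$ and on the seeds used by ERC. The true process satisfies $dZ_s=r(\xi_s,s)\,ds+dB_s'$. The sampler satisfies the same equation with the drift $\hat r$ frozen at the last grid point. By Girsanov's theorem, the expected relative entropy of the two path laws is at most
$$\frac n2\int_0^{\bar s}\|r(\xi_s,s)-\hat r(\xi_{\lfloor s\rfloor},\lfloor s\rfloor)\|_2^2\,ds .$$
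Insert $r(\xi_{\lfloor s\rfloor},\lfloor s\rfloor)$ and use $(a+b)^2\le2a^2+2b^2$. Since $r(\xi_s,s)$ is a martingale, the time discretization contributes at most $n\Delta$, as in (5). The other part is bounded by the first claim.

Discarding the seeds and keeping only the endpoint does not increase relative entropy. Given $Y$, the law of $Z_{\bar s}/\bar s$ is $\mu^Y*N(0,I/\bar s)$. ∎

*Proof of Corollary 4.5.* Call the three quantities $\mathcal E_{\rm net}$, $\mathcal E_{\rm poly}$ and $\mathcal E_{\rm ERC}$. Theorem 4.1 with $\delta\le\varepsilon/J$ gives $\mathcal E_{\rm ERC}\le\mathcal E_{\rm poly}$. The proof of Theorem 4.3 gives $\mathcal E_{\rm poly}\le\mathcal E_{\rm net}$.

For fixed parameters and frozen seeds, the mean of $\hat\nu^y$ is computed from $y$ by a bounded number of denoiser calls and affine maps of bounded spectral norm. It is therefore a $K$-network, with $K$ independent of $n$ and of the seeds. Some value of the seeds does at least as well as the average, so $\mathcal E_{\rm net}\le\mathcal E_{\rm ERC}$. ∎

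## C Proof of Theorem 5.1

**Adding noise.** Put $\omega'=(\omega,g)$ and $Y'=G'(\omega'):=G(\omega)+\gamma g$, with $\gamma\in(0,1]$. The algorithm can generate $Y'$ from $Y$. All elements of $\mathcal N_K$ are $C(K)$-Lipschitz, so we can fix $\gamma=\gamma(K,\varepsilon)$ such that $\|F(Y')-F(Y)\|_2\le\varepsilon/2$ for all $F\in\mathcal N_K$.

The vector $Y'$ is a Lipschitz image of a standard Gaussian, so its Poincaré constant is at most $\Lambda^2+1$. By Proposition 4.2, every $F\in\mathcal N_K$ is within $\varepsilon/4$ of $\mathcal P_D$ under the law of $Y'$, where $D=D(\Lambda,K,\varepsilon)$.

**The degraded posterior.** Let $\zeta$ have i.i.d. logistic coordinates of scale $\vartheta=4\Lambda$, and put $\widetilde Y=Y'+\zeta$. Given $\widetilde Y=\tilde y$, the log-density of $\omega'$ has gradient $a(\omega',\tilde y)-\omega'$, where
$$a(\omega',\tilde y)=\frac1\vartheta\,\nabla G'(\omega')^\top\tanh\Big(\frac{\tilde y-G'(\omega')}{2\vartheta}\Big).$$
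Since $|\tanh|\le1$, condition (2) shows that $a$ is Lipschitz in $\omega'$ with constant
$$\frac\Lambda\vartheta+\frac{\Lambda^2+1}{2\vartheta^2}\le\frac12 .$$
Moreover, $a$ is $1$-Lipschitz in $\tilde y$, and $|a|\le\sqrt m$.

**Simulation of the chain.** Realize each step of (1) by running
$$d\omega_t'=\big(a(\omega_t',\widetilde Y_j)-\omega_t'\big)\,dt+\sqrt2\,dB_t$$
from its invariant law for time $1/h$, and setting $Y_j=G'(\omega'_{1/h})$. The algorithm uses the Euler scheme of Lemma B.1 instead, with the same Brownian motions and logistic variables.

If the error in $\widetilde Y_j$ is $e_j$, Lemma B.1 bounds the error in the $j$th sample by $2e_j+C\sqrt h$, where $C=C(\Lambda,K)$. Since $G'$ is Lipschitz, $e_{j+1}\le C(e_j+\sqrt h)$. As $e_1=0$, all errors are at most $C^k\sqrt h$, after enlarging $C$.

**Conclusion.** Form $\hat\nu$ from $N$ runs with the weights $w_j$, and let $u'=\mathbb E[\phi(\omega)\mid Y']$. We may assume $\phi(0)=0$. Apply Theorem 3.2 to $Y'/\gamma$, and choose $k$, $N$ and $h$ in turn as in Appendix B.1. For every $F\in\mathcal N_K$ this gives
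$$\|\hat\nu(\phi)-u'\|_2\le\|F(Y')-u'\|_2+\varepsilon/2 .$$
The residual $\phi(\omega)-u'$ is orthogonal to every square-integrable function of $Y'$ and the subsequent seeds. Hence
$$\|\hat\nu(\phi)-\phi(\omega)\|_2\le\|F(Y')-\phi(\omega)\|_2+\varepsilon/2\le\|F(Y)-\phi(\omega)\|_2+\varepsilon .$$
The number of evaluations is $O(Nkh^{-2})$, which depends only on $\Lambda$, $K$ and $\varepsilon$. ∎
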